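\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Generalization Bound\\ for Adversarial Diffusion Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability arguments control the generalization gap of an algorithm by comparing two of its runs. Hosseini, Cao and Sayed bounded the gap of adversarial diffusion training with convex losses in this way, building on a theory of approximately smooth functions. We give a short, self-contained proof of their bound, with the same constants, that does not need this theory. The idea is to compare the adversarial run with a run that \emph{faces no adversary} and \emph{skips one sample}. The proof also covers arbitrary attacks and step-sizes twice as large. When the risks of the $K$ agents are weighted unequally, the largest weight replaces the factor $1/K$, and an example shows that this change is needed.
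\end{abstract}

\section{Introduction}

A learned model is useful when its performance on the training set carries over to new data. Algorithmic stability guarantees this by showing that no single sample has much influence on the output \cite{bousquet,hardt}. For convex losses, the approach has been applied to adversarial training by one agent \cite{xiao} and to clean training over networks \cite{richards,lebars}.

Hosseini, Cao and Sayed \cite[Theorem 1]{hosseini} joined these two lines of work for the adversarial diffusion strategy of \cite{cao}. For $K$ equally weighted agents with $N$ samples each, perturbation radius $\epsilon$, and step-sizes $\mu_n\le 1/L_{ww}$, their bound on the gap of agent $k$ reads, in the notation defined below,
\begin{equation}\label{eq:target}
\big|\E[R(F_k(S))-R_S(F_k(S))]\big|
\le 2L_w\Big(L_{wx}\epsilon+\frac{L_w}{KN}\Big)\sum_{n=1}^T\mu_n .
\end{equation}

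The existing route to \eqref{eq:target}, outlined in \cite{hosseini}, compares two adversarial runs. It must therefore control the gradient of the adversarial loss, which need not be Lipschitz. One shows that this loss is convex and approximately smooth, and then derives an approximate descent lemma, approximate co-coercivity, and approximate non-expansiveness \cite[Lemmas 4.1--4.3]{xiao}. In the corresponding network analyses, the expected effect of a replaced sample is propagated through powers of the combination matrix \cite{richards,lebars}. An exchange argument with a second dataset then converts stability into generalization \cite{lei}.

We avoid these steps by changing the second run. Our starting point is the leave-one-out argument of Schliserman and Koren \cite[Section 3]{sk} for clean single-agent training, in which the second run skips the updates that use a given sample. For $K=1$ and $\epsilon=0$, our proof is essentially theirs. The added observation is that the second run need not execute the same algorithm: it only has to be close to the first and independent of the skipped sample. We may thus switch off its adversary, so that the attack becomes a small additive error in an ordinary gradient step. The contributions are:
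\begin{enumerate}
\item We prove \eqref{eq:target} from first principles. The only auxiliary lemma is the classical non-expansiveness of a smooth convex gradient step, whose short proof is included. The only estimate needed for the adversarial loss is that it is Lipschitz.
\item With no further work, the proof allows $\mu_n\le 2/L_{ww}$, any attack of radius $\epsilon$, and any left-stochastic combination matrix. It also identifies how the bound depends on the weights of the agents.
\end{enumerate}

\section{Problem Setting}

There are $K$ agents, linked by a matrix $A=[a_{\ell k}]$ with $a_{\ell k}\ge0$ and $\sum_\ell a_{\ell k}=1$. This includes the doubly stochastic matrices of \cite{hosseini}. The dataset $S=(z_s)$ consists of $KN$ independent feature--label pairs. The index $s=(j,i)$ refers to the $i$-th sample of agent $j$, which has distribution $\mathcal D_j$.

Agent $j$ has a loss $Q_j(w;x,y)$, where $w$ lies in the Euclidean space $\mathbb R^M$. Its adversarial loss and robust risk are
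\begin{equation}\label{eq:g}
g_j(w;x,y)\triangleq\max_{\|\delta\|\le\epsilon}Q_j(w;x+\delta,y),
\qquad
R_j(w)\triangleq\E_{z\sim\mathcal D_j}\,g_j(w;z).
\end{equation}
As usual, the maximum is taken to be attained, the risks to be finite, and all maps to be measurable. Given weights $\pi_j\ge0$ that add up to one, assign to $s=(j,i)$ the mass $p_s\triangleq\pi_j/N$, so that $\sum_sp_s=1$. The global population and empirical risks are
\begin{equation}
R(w)\triangleq\sum_{s=(j,i)}p_sR_j(w),
\qquad
R_S(w)\triangleq\sum_{s=(j,i)}p_s\,g_j(w;z_s).
\end{equation}

At iteration $n$, agent $k$ selects the index $s(k,n)$ of one of its samples, and we write $(x_{k,n},y_{k,n})\triangleq z_{s(k,n)}$. The schedule $\{s(k,n)\}$ is independent of $S$ and otherwise arbitrary; uniform sampling and reshuffling both qualify. Starting from fixed points $w_{k,0}$, the agents adapt and then combine:
\begin{align}
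\phi_{k,n}&=w_{k,n-1}-\mu_n\nabla_wQ_k(w_{k,n-1};x_{k,n}+\delta_{k,n},y_{k,n}),\label{eq:adapt}\\
w_{k,n}&=\sum_{\ell=1}^Ka_{\ell k}\,\phi_{\ell,n}.\label{eq:combine}
\end{align}
The output of agent $k$ is $F_k(S)\triangleq w_{k,T}$. The attack $\delta_{k,n}$ may be chosen by any rule with $\|\delta_{k,n}\|\le\epsilon$.

The recursion in \cite{hosseini} takes $g_k$ to be differentiable and steps along $\nabla_wg_k$. This is the case of \eqref{eq:adapt} in which $\delta_{k,n}$ attains the maximum in \eqref{eq:g}. Indeed, if $\delta$ is a maximizer at $w$, then $g_k(\cdot\,;x,y)-Q_k(\cdot\,;x+\delta,y)$ is nonnegative and vanishes at $w$, so its gradient at $w$ is zero.

\section{Stability Analysis}

The argument has two steps: (i) the adversarial run stays close, on average, to the clean runs that skip one sample, and (ii) each clean run has zero expected gap on the sample it skips. The conditions on the losses are those of \cite{hosseini}.

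\begin{assumption}[\textbf{Convex and smooth losses}]\label{as:loss}
Each $Q_k$ is convex and differentiable in $w$, and for all $w,w',x,x',y$,
\begin{align}
|Q_k(w;x,y)-Q_k(w';x,y)|&\le L_w\|w-w'\|,\label{eq:Lw}\\
\|\nabla_wQ_k(w;x,y)-\nabla_wQ_k(w';x,y)\|&\le L_{ww}\|w-w'\|,\label{eq:Lww}\\
\|\nabla_wQ_k(w;x,y)-\nabla_wQ_k(w;x',y)\|&\le L_{wx}\|x-x'\|.\label{eq:Lwx}
\end{align}
\end{assumption}

\noindent Convexity and \eqref{eq:Lww} enter only through the following classical fact (see, e.g., \cite{hardt}). We recall a standard proof.

\begin{lemma}[\textbf{Clean gradient step}]\label{lem:step}
If $f:\mathbb R^M\to\mathbb R$ is convex, $\nabla f$ is $L$-Lipschitz, and $0\le\mu\le2/L$, then $w\mapsto w-\mu\nabla f(w)$ is $1$-Lipschitz.
\end{lemma}

\begin{proof}
If $f$ is $C^2$, the Jacobian $I-\mu\nabla^2f$ is symmetric with eigenvalues in $[1-\mu L,1]\subseteq[-1,1]$, which gives the claim. In general, convolve $f$ with a smooth probability density supported in $\{\|u\|\le r\}$. The result is smooth and convex, and its gradient is $L$-Lipschitz and within $Lr$ of $\nabla f$. Apply the first case and let $r\to0$.
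\end{proof}

\noindent We next introduce the runs used for comparison. They share the schedule of \eqref{eq:adapt}--\eqref{eq:combine}.

\begin{definition}[\textbf{Clean leave-one-out run}]
For a sample index $s$, set $v^s_{k,0}=w_{k,0}$ and
\begin{align}
\psi^s_{k,n}&=v^s_{k,n-1}-\mu_n\mathbf 1\{s\ne s(k,n)\}\,\nabla_wQ_k(v^s_{k,n-1};x_{k,n},y_{k,n}),\\
v^s_{k,n}&=\sum_{\ell=1}^Ka_{\ell k}\,\psi^s_{\ell,n}.\label{eq:vcombine}
\end{align}
\end{definition}

\noindent This run is a function of the schedule and of the samples other than $z_s$, so it is independent of $z_s$. Since \eqref{eq:Lw} gives $\|\nabla_wQ_k\|\le L_w$, all iterates up to time $T$ are bounded and the expectations below exist.

\begin{theorem}[\textbf{Generalization of adversarial diffusion}]\label{thm:main}
Let Assumption~\ref{as:loss} hold, let $0<\mu_n\le2/L_{ww}$, and put $\pi_{\max}\triangleq\max_j\pi_j$. Then, for every agent $k$,
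\begin{equation}\label{eq:main}
\big|\E[R(F_k(S))-R_S(F_k(S))]\big|
\le2L_w\Big(L_{wx}\epsilon+\frac{\pi_{\max}L_w}{N}\Big)\sum_{n=1}^T\mu_n .
\end{equation}
For $\pi_j=1/K$, this is \eqref{eq:target}.
\end{theorem}

\begin{proof}
(i) \emph{The runs stay close.} For all $s$, $\ell$ and $n$,
\begin{equation}\label{eq:one}
\|\phi_{\ell,n}-\psi^s_{\ell,n}\|
\le\|w_{\ell,n-1}-v^s_{\ell,n-1}\|
+\mu_n\big(L_{wx}\epsilon+L_w\mathbf 1\{s=s(\ell,n)\}\big).
\end{equation}
Indeed, if $s=s(\ell,n)$, the clean run does not move and the adversarial run moves by at most $\mu_nL_w$. Otherwise, replacing $\delta_{\ell,n}$ by zero changes $\phi_{\ell,n}$ by at most $\mu_nL_{wx}\epsilon$, by \eqref{eq:Lwx}. After this replacement both runs apply the same map, which is $1$-Lipschitz by Lemma~\ref{lem:step}.

Let $d_{k,n}\triangleq\sum_sp_s\|w_{k,n}-v^s_{k,n}\|$ and $c\triangleq L_{wx}\epsilon+\pi_{\max}L_w/N$. The indicator in \eqref{eq:one} is nonzero for exactly one $s$, whose mass is at most $\pi_{\max}/N$. Subtracting \eqref{eq:vcombine} from \eqref{eq:combine} and averaging \eqref{eq:one} therefore gives
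\[
d_{k,n}\le\sum_\ell a_{\ell k}\sum_sp_s\|\phi_{\ell,n}-\psi^s_{\ell,n}\|
\le\max_\ell d_{\ell,n-1}+c\mu_n .
\]
Since $d_{\ell,0}=0$ for all $\ell$, every realization satisfies
\begin{equation}\label{eq:close}
d_{k,T}\le c\sum_{n=1}^T\mu_n .
\end{equation}

(ii) \emph{The skipped sample is fresh.} For $s=(j,i)$, let $h_s(w)\triangleq R_j(w)-g_j(w;z_s)$, so that $R-R_S=\sum_sp_sh_s$. Maxima and averages of $L_w$-Lipschitz functions are $L_w$-Lipschitz, so $h_s$ is $2L_w$-Lipschitz. Moreover, $\E\,h_s(v^s_{k,T})=0$ because $v^s_{k,T}$ is independent of $z_s$. Hence
\[
\big|\E[R(w_{k,T})-R_S(w_{k,T})]\big|
=\Big|\E\sum_sp_s\big[h_s(w_{k,T})-h_s(v^s_{k,T})\big]\Big|
\le2L_w\,\E\,d_{k,T},
\]
and \eqref{eq:close} completes the proof.
\end{proof}

\section{Scope of the Bound}

The remarks in this section are not needed for the proof. They relate Theorem~\ref{thm:main} to the precise formulation in \cite{hosseini} and to other results.

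\paragraph{Unequal weights.}
The setting of \cite{hosseini} admits general weights $\pi_j$, but the stability-to-generalization lemma assumed in its theorem averages over agents uniformly, which corresponds to $\pi_j=1/K$. For other weights, Assumption~\ref{as:loss} alone does not imply \eqref{eq:target}.

To see this, take $M=1$, $\epsilon=0$, $A=I$, $w_{k,0}=0$, and $Q_k(w;x,y)=-yw$, where the label $y_s$ of each sample is uniform on $\{-1,1\}$. Then $L_w=1$, any $L_{ww}>0$ is admissible, $R\equiv0$, and $w_{k,T}=\sum_n\mu_ny_{s(k,n)}$. Thus
\[
\E[R(w_{k,T})-R_S(w_{k,T})]
=\E\Big[w_{k,T}\sum_sp_sy_s\Big]
=\frac{\pi_k}{N}\sum_{n=1}^T\mu_n .
\]
This exceeds the right side of \eqref{eq:target} when $\pi_k>2/K$. By continuity, the same holds for connected networks with doubly stochastic $A$ near $I$. Choosing $k$ with $\pi_k=\pi_{\max}$ also shows that \eqref{eq:main} is sharp up to a factor of two at $\epsilon=0$.

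\paragraph{On-average stability.}
The stability estimate behind the theorem of \cite{hosseini} also follows from \eqref{eq:close}. Let $S^{(s)}$ be $S$ with $z_s$ replaced by an independent copy. The two datasets have the same law and, under a common schedule, the same clean run $v^s$. The triangle inequality gives
\[
\E\|F_k(S)-F_k(S^{(s)})\|\le2\,\E\|w_{k,T}-v^s_{k,T}\|.
\]
The iterates do not involve $\pi$, so we may apply \eqref{eq:close} with uniform weights to obtain
\[
\frac1{KN}\sum_s\E\|F_k(S)-F_k(S^{(s)})\|
\le\eta\triangleq2\Big(L_{wx}\epsilon+\frac{L_w}{KN}\Big)\sum_{n=1}^T\mu_n .
\]
Lemma 3 of \cite{hosseini} asserts that such an estimate bounds the gap by $L_w\eta$. If that lemma is read as a hypothesis of their theorem, we therefore recover \eqref{eq:target} for any weights for which it holds.

\paragraph{Attacks and schedules.}
The clean runs never use the attack, so $\delta_{k,n}$ may be inexact, randomized, or dependent on the entire dataset. There is no penalty for an inexact attack, in contrast with \cite[Corollary 5.1]{xiao}. Bounds that exploit finer properties of the attack appear in \cite{tian}. The freedom in the schedule comes from averaging over samples before taking expectations, a device used for a single agent in \cite{sk,wang}.

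\section{Conclusion}

The generalization bound for adversarial diffusion training follows from one comparison with a clean leave-one-out run, and each of its constants has a direct meaning. With equal weights, removing the adversary costs $\mu_nL_{wx}\epsilon$ at iteration $n$, and skipping a sample costs $\mu_nL_w/(KN)$ on average. Combining costs nothing, and the factor $2L_w$ converts distance into generalization error.

\begin{thebibliography}{99}

\bibitem{bousquet}
O.~Bousquet and A.~Elisseeff, ``Stability and generalization,'' \emph{Journal of Machine Learning Research}, vol.~2, pp.~499--526, 2002.

\bibitem{hardt}
M.~Hardt, B.~Recht, and Y.~Singer, ``Train faster, generalize better: Stability of stochastic gradient descent,'' in \emph{Proc. ICML}, 2016. arXiv:1509.01240.

\bibitem{xiao}
J.~Xiao, Y.~Fan, R.~Sun, J.~Wang, and Z.-Q.~Luo, ``Stability analysis and generalization bounds of adversarial training,'' in \emph{Proc. NeurIPS}, 2022. arXiv:2210.00960.

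\bibitem{richards}
D.~Richards and P.~Rebeschini, ``Graph-dependent implicit regularisation for distributed stochastic subgradient descent,'' \emph{Journal of Machine Learning Research}, vol.~21, 2020. arXiv:1809.06958.

\bibitem{lebars}
B.~Le Bars, A.~Bellet, M.~Tommasi, K.~Scaman, and G.~Neglia, ``Improved stability and generalization guarantees of the decentralized SGD algorithm,'' in \emph{Proc. ICML}, 2024. arXiv:2306.02939.

\bibitem{hosseini}
H.~Hosseini, Y.~Cao, and A.~H.~Sayed, ``Stability and generalization of adversarial diffusion training,'' arXiv:2509.19234, 2025.

\bibitem{cao}
Y.~Cao, E.~Rizk, S.~Vlaski, and A.~H.~Sayed, ``Decentralized adversarial training over graphs,'' \emph{IEEE Transactions on Information Theory}, 2025.

\bibitem{lei}
Y.~Lei and Y.~Ying, ``Fine-grained analysis of stability and generalization for stochastic gradient descent,'' in \emph{Proc. ICML}, 2020. arXiv:2006.08157.

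\bibitem{sk}
M.~Schliserman and T.~Koren, ``Stability vs implicit bias of gradient methods on separable data and beyond,'' in \emph{Proc. COLT}, 2022. arXiv:2202.13441.

\bibitem{tian}
R.~Tian and Y.~Mao, ``Algorithmic stability based generalization bounds for adversarial training,'' in \emph{Proc. ICLR}, 2025.

\bibitem{wang}
P.~Wang, Y.~Lei, Y.~Ying, and D.-X.~Zhou, ``Stability and generalization for Markov chain stochastic gradient methods,'' in \emph{Proc. NeurIPS}, 2022.

\end{thebibliography}
\end{document}
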